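# Recovering every weight of a wide random MLP from a single noisy output

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulant propagation uses the weights of a random MLP to predict the statistics of its output. We show that one can also go the other way. Take a ReLU MLP of width $n$ and any fixed depth at He initialization, and observe one of its outputs, with noise, on Gaussian inputs that the observer does not choose. We recover all of its weights, up to permuting and rescaling neurons, to any inverse-polynomial accuracy $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. The best published algorithm for this problem takes time $n^{\mathrm{poly}(1/\varepsilon)}$ and returns a polynomial approximation rather than weights. The main step is to show that every hidden neuron, even one that almost never fires, is isolated in a cumulant tensor of constant order. The recovered network is accurate at every input of polynomially bounded norm, so it reproduces behaviors far too rare to appear in the data.

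## 1 Introduction

Knowing a network's weights seems to be worth much more than watching it run. From $N$ samples, an empirical average says almost nothing about events of probability below $1/N$. From the weights, analytic methods can say a great deal. Wu et al. (2026) demonstrate this for wide random multilayer perceptrons (MLPs) by propagating cumulants through the layers, and they use their estimates to distill a teacher whose weights are known.

This raises a converse question. Cumulant propagation builds the cumulants of the output from contributions of individual neurons. Can those contributions be separated again, so that samples reveal the mechanism?

There are reasons for doubt. Learning networks with two hidden layers from Gaussian samples is cryptographically hard in the worst case, and a related hardness result survives small random perturbations of the weights (Daniely et al., 2023a). Those authors ask whether fully random networks can be learned efficiently. The difficulty is greatest with a single output, where each neuron accounts for only about a $1/n$ share of one observed number.

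Our main result is a polynomial-time algorithm that recovers every weight of a random ReLU MLP of any fixed depth from one noisy output. It answers their question for equal-width networks under Gaussian inputs, in the strong form of parameter recovery. To our knowledge, no polynomial-time guarantee for this problem has been published even for two hidden layers.

The paper is organized as follows.

- Sections 2 and 3 state the problem and introduce notation.
- Section 4 describes the algorithm, and Section 5 states its guarantees.
- Sections 6 and 7 discuss consequences, open problems and earlier work.
- The technical supplement contains the proofs.

## 2 Problem statement

### 2.1 MLP definition

Fix $L\ge1$ and let $\phi(z)=\max(z,0)$. Let $W^{(1)},\dots,W^{(L)}\in\mathbb R^{n\times n}$ and $W^{(L+1)}\in\mathbb R^{1\times n}$ have independent $\mathcal N(0,2/n)$ entries. Define
$$X^{(0)}=x,\qquad Z^{(\ell)}=W^{(\ell)}X^{(\ell-1)},\qquad X^{(\ell)}=\phi(Z^{(\ell)}),\qquad f(x)=W^{(L+1)}X^{(L)}.$$
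Thus $f$ is one output coordinate of the network studied by Wu et al.

### 2.2 Central recovery problem

We receive independent pairs $(X,y)$ with $X\sim\mathcal N(0,I_n)$, $\mathbb E[y\mid X]=f(X)$ and $\operatorname{Var}(y\mid X)\le1$. We must find the weights, up to permutation and positive rescaling of hidden neurons, neither of which changes $f$. Time is counted in arithmetic operations.

### 2.3 Polynomial regression baseline

Daniely et al. (2023b) approximate $f$ to error $\varepsilon$ by a polynomial of degree $\mathrm{poly}(1/\varepsilon)$. Fitting it takes time $n^{\mathrm{poly}(1/\varepsilon)}$, which is polynomial only for constant $\varepsilon$.

## 3 Mathematical preliminaries

### 3.1 Cumulants

The symbols $\mathbb E$, $\operatorname{Cov}$, $\kappa$ and the $L^2$ norm $\|\cdot\|$ refer to the random input, with the weights fixed. We write $\bar F=F-\mathbb EF$. For a vector-valued $h$, $\kappa[F,h^r]$ is the tensor of joint cumulants of $F$ and $r$ coordinates of $h$.

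For a tensor $T$, $|T|$ is the Frobenius norm and $\|T\|_{\rm inj}$ is its largest value on unit vectors. Contracting $k$ indices with a vector $a$ gives $T(a^k,\cdot)$.

### 3.2 Hermite coefficients

For a neuron in layer $\ell$ with pre-activation $Z$, set
$$\mu=\mathbb EZ,\qquad s^2=\tfrac2n\,\mathbb E|\bar X^{(\ell-1)}|^2,\qquad \alpha=\mu/s.$$
Let $G$ be a standard Gaussian, with density $\varphi$. The Hermite coefficients of a function $\chi$ are $\widehat\chi_j=s^{-j}\mathbb E[\chi(\mu+sG)\mathrm{He}_j(G)]$. Integration by parts gives
$$\widehat{\phi^m}_j=m!\,s^{m-j}\,\mathrm{He}_{j-m-1}(-\alpha)\,\varphi(\alpha)\qquad(j>m\ge1).\tag{1}$$
Consecutive Hermite polynomials have no common root. So for every $\alpha$, one of any two fixed consecutive degrees $j$ satisfies
$$|\mathrm{He}_j(\alpha)|\ge c(1+|\alpha|)^j.\tag{2}$$

### 3.3 Weak neurons

Beyond the first layer, $|\alpha|$ can be of order $\sqrt{\log n}$. Such a neuron is almost always on or almost always off, and by (1) its nonlinear signal is smaller than a typical neuron's by a power of $n$. Our approximations must therefore have small error relative to $\varphi(\alpha)$.

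## 4 Methods

We recover the layers in order, starting from the input.

### 4.1 Features

Write $\tilde Z=Z/\sqrt{\operatorname{Var}Z}$ for each neuron. The *features* for layer $\ell$ are
$$h=\big(x,|\tilde Z^{(1)}|,\dots,|\tilde Z^{(\ell-1)}|\big)\in\mathbb R^{\ell n},$$
with absolute values taken coordinatewise. Let $\Sigma=\operatorname{Cov}(h)$, and let $\mathcal H$ be the space of affine functions of $h$.

Since $\phi(z)=(z+|z|)/2$, every pre-activation in layer $\ell$ is linear in $h$. Computing $h$ only requires the earlier neurons up to sign, so we leave all signs until the end.

### 4.2 Locating neurons in a cumulant tensor

We estimate $T=\kappa[f,h^K]$ for a large constant $K$. A neuron $Z$ appears in $T$ through the vector $a=\operatorname{Cov}(h,Z)$. Each contraction with $a$ shrinks the contribution of the rest of the network by a power of $n$. After a constant number of contractions, even the weakest neuron dominates. A spectral algorithm uses this isolation to produce a polynomial-size list that contains an approximation to every $a/|a|$.

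### 4.3 Polishing

Given a candidate $U\in\mathcal H$, we extrapolate correlations with $f$ to the surface $U=0$ from both sides. If $U=Z$, the two extrapolations agree, because $f$ is continuous. Otherwise their difference is approximately linear in $U-Z$. This gives an iteration that converges to any inverse-polynomial accuracy.

### 4.4 Kink test

The list also contains spurious candidates. We reject them by measuring second differences of $f$ in a thin slab around $U=0$. This needs no chosen inputs, because translating a Gaussian only reweights it.

## 5 Theoretical results

Call $\varepsilon(n)$ *noticeable* if $n^{-k}\le\varepsilon(n)\le1$ for some fixed $k$ and all large $n$.

**Theorem 5.1.** *For each $L\ge1$ there are a constant $C_L$ and a randomized algorithm such that the following holds for every noticeable $\varepsilon(n)$, as $n\to\infty$. The algorithm uses at most $(n/\varepsilon)^{C_L}$ samples and time. With probability $1-o(1)$ over the weights, the samples and its own randomness, it returns matrices satisfying*
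$$\big|\hat W^{(\ell)}-Q_\ell W^{(\ell)}Q_{\ell-1}^{-1}\big|\le\varepsilon\qquad(1\le\ell\le L+1).$$
*Here $Q_0=I$ and $Q_{L+1}=1$. Each other $Q_\ell$ is a permutation matrix times a diagonal matrix with entries in $[1/C_L,C_L]$.*

**Corollary 5.2.** *With the same polynomial resources and probability, one can find an MLP $\hat f$ of the same architecture with $|\hat f(x)-f(x)|\le\varepsilon$ for all $|x|\le n$. Hence for every distribution $P$ on this ball, even one that depends on the weights, and every threshold $t$,*
$$P(\hat f>t+\varepsilon)\le P(f>t)\le P(\hat f>t-\varepsilon).$$

The standard Gaussian puts mass at most $e^{-n^2/4}$ outside this ball for large $n$.

## 6 Discussion

### 6.1 Mechanistic estimation from samples

For these networks, polynomially many samples can replace access to the weights. Any white-box method that tolerates inverse-polynomial weight errors can be run on the recovered network. Corollary 5.2 does not itself compute a tail probability. It reduces that task to its white-box version, however rare the event.

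The algorithm uses the labels only through correlations $\mathbb E[y\,q(X)]$. So the correlational statistical query lower bounds known for worst-case networks cannot extend to this random model.

### 6.2 Open problems

The exponent $C_L$ is large, the result is asymptotic, and we report no experiments. Natural next cases are growing depth, non-Gaussian inputs, trained weights and exponentially small $\varepsilon$. We also do not know whether ordinary gradient descent on a student MLP achieves the same guarantee.

## 7 Related work

### 7.1 Cumulant propagation

Wu et al. (2026) prove size bounds for cumulants at fixed weights, for polynomial activations. Our Proposition S.8 adapts their diagram sums and their use of powers of the activation. Because we treat ReLU, we prove the required size bounds separately.

### 7.2 Learning networks

Polynomial-time algorithms for one hidden layer include those of Janzamin et al. (2015), Bakshi et al. (2019) and Awasthi et al. (2021), the last of which also uses consecutive Hermite degrees. Diakonikolas et al. (2026) and Zheng (2026) handle arbitrary positive combinations of ReLUs.

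For deeper networks, the algorithm of Chen et al. (2021) is exponential in the network size, and Arora et al. (2014) treat sparse random generative networks. Rolnick and Kording (2020) and Carlini et al. (2020) reconstruct deep networks by locating kinks with chosen queries. Worst-case hardness under Gaussian inputs is proved by Chen et al. (2022).

### 7.3 Techniques

Random contraction with a rare favorable overlap comes from Ge and Ma (2015) and Ma et al. (2016). Clipping a tensor's flattenings comes from Schramm and Steurer (2017). Li and Liu (2022) bound Appell polynomials with the Poincaré inequality. Studying a random projection through two independent samples is classical (Diaconis and Freedman, 1984; Hall and Li, 1993). Section S.2 collects known arguments from Daniely et al. (2016), Allen-Zhu et al. (2019) and Arora et al. (2019).

## 8 Conclusion

One noisy output of a wide random ReLU MLP of fixed depth determines all of its weights in polynomial time. The cumulant structure that makes these networks predictable from their weights also makes them recoverable from their behavior.

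# S Technical supplement

## S.1 Introduction

Sections S.2–S.4 describe how $f$ depends on one neuron. Sections S.5–S.7 analyze the three steps of the algorithm, and Section S.8 combines them.

**Conventions.** Constants $C,c>0$ may change from line to line, and may depend on $L$ and on truncation orders. The exponents in $n^C$ and $n^{-c}$ depend only on $L$.

An event holds *w.o.p.* (with overwhelming probability) if it fails with probability $n^{-\omega(1)}$. We write $F\prec B$ if $|F|\le n^tB$ w.o.p. for each fixed $t>0$. When $F$ depends on the input, the probability is over both weights and input. By Markov's inequality, for typical weights the exceptional inputs then have probability $n^{-\omega(1)}$. All our functions have polynomially bounded moments, so we drop these inputs from expectations.

The letter $A$ denotes an arbitrarily large constant. An error is *negligible* if it is $O(n^{-A})$ with probability $1-O(n^{-A})$ once the relevant truncation order is large enough. Every statement about one neuron holds with enough probability for a union bound over all neurons.

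**Standard facts.** We use Gaussian concentration and isoperimetry, together with the following.

- *Poincaré.* $\|\bar F\|_{L^p}\le C_p\|\nabla F\|_{L^p}$ under Gaussian measure, with $C_2=1$.
- *Hypercontractivity.* A vector-valued polynomial of bounded degree in Gaussian variables is $\prec$ its $L^2$ norm.
- *Matrix Gaussian series* (Tropp, 2012). For $d_1\times d_2$ matrices $A_i$ and independent standard Gaussians $g_i$,
$$\Pr\Big(\big\|\textstyle\sum g_iA_i\big\|_{\rm op}\ge t\Big)\le(d_1+d_2)e^{-t^2/2\sigma^2},$$
where $\sigma^2=\max(\|\sum A_iA_i^\top\|_{\rm op},\|\sum A_i^\top A_i\|_{\rm op})$.
- *Kirszbraun.* A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

## S.2 Typical networks

**Lemma S.1.** *The following hold with probability $1-o(1)$.*

(a) *Each weight matrix has operator norm at most $3$, least singular value at least $n^{-2}$, and entries of magnitude at least $n^{-3}$.*

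(b) *Each neuron has $c\le s\le C$, $\operatorname{Var}Z=s^2+o(1)$ and $|\alpha|\le C\sqrt{\log n}$. In particular $\varphi(\alpha)\ge n^{-C}$.*

(c) *Each layer has at least $cn$ neurons with $|\alpha|\le1$. For each fixed $t>0$ there is $t'>0$ such that at most $n^{1-t'}$ neurons have $\varphi(\alpha)<n^{-t}$.*

*Proof.* Part (a) consists of standard Gaussian matrix bounds.

Let $x,x'$ be $\rho$-correlated Gaussian inputs, with $0\le\rho<1$. Given the previous layer, the pairs $(Z_j(x),Z_j(x'))$ are i.i.d. Gaussian. By Bernstein's inequality and induction, w.o.p.,
$$\tfrac1n|X^{(\ell)}(x)|^2=1+o(1),\qquad\tfrac1n\langle X^{(\ell)}(x),X^{(\ell)}(x')\rangle=\rho_\ell+o(1),\tag{3}$$
where $\rho_0=\rho$ and $\rho_{\ell+1}=\frac1\pi\big(\sqrt{1-\rho_\ell^2}+(\pi-\arccos\rho_\ell)\rho_\ell\big)<1$.

Taking $\rho=0$ gives $s^2=2(1-\rho_{\ell-1})+o(1)$. Given the earlier layers, $\operatorname{Var}Z$ is a concentrated Gaussian quadratic form with mean $s^2$, and the means $\mu$ in a layer are i.i.d. centered Gaussians of bounded variance. This gives (b) and (c). ∎

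Consequently $h$ is $C$-Lipschitz. A neuron with incoming row $w$ satisfies $Z=(Sw)\cdot h$, where $S$ depends only on the earlier layers and $\|S\|_{\rm op}\le C$. Whenever we integrate over some weights, we use only the parts of Lemma S.1 that concern the others.

**Lemma S.2.** *Let $Y$ be a pre-activation or the output, and let $r_t=\partial Y/\partial X^{(t)}$. The following hold w.o.p., including when one neuron is deleted.*

(a) *$\|r_t(x)\|_\infty\le n^{-1/2}\log n$.*

(b) *For every $R\ge1$, any perturbation of the pre-activations at $x$ of norm $O(R)$ changes at most $C(Rn)^{2/3}$ signs.*

(c) *$|\nabla Y(x)|\ge c$. For $\ell<L$, $\gamma=\partial f/\partial Z^{(\ell+1)}$ and $\rho$-correlated inputs, $\langle\gamma(x),\gamma(x')\rangle=k(\rho)+o(1)$, where $k(0)>0$ and $k'(0)>0$.*

*Proof.* (a) The vector $r_t$ is the image of the Gaussian row defining $Y$ under an independent matrix of bounded norm.

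(b) By Chernoff's bound, at most $Cun$ pre-activations lie in $[-u,u]$, for all $u\ge n^{-1/3}$. At most $CR^2/u^2$ others change sign. Take $u=(R^2/n)^{1/3}$.

(c) Let $\Pi$ project onto the span of $X^{(t)}(x)$ and $X^{(t)}(x')$. Condition on $W^{(t+1)}\Pi$ and on all other matrices. This fixes all signs at $x$ and $x'$, and leaves $W^{(t+1)}(I-\Pi)$ Gaussian. As in (a), $\Pi r_t\prec n^{-1/2}$. So up to an error of norm $\prec n^{-1/2}$, the pair $(r_t(x),r_t(x'))$ has i.i.d. Gaussian coordinates, independent of the signs in layer $t$.

Backward induction now gives $k(\rho)=\prod_{t=\ell}^{L-1}(1-\frac1\pi\arccos\rho_t)$. Each $\rho_t$ has positive derivative at $\rho=0$. The same induction with $x=x'$ gives $|\nabla Y|^2=2+o(1)$. ∎

With its signs fixed, the network is linear. Replace the signs one layer at a time, starting from the input. Changing a set $I$ of signs in layer $t$ changes a gradient of $Y$ by at most $C|I|^{1/2}\|r_t(x)\|_\infty$. So under the perturbations in (b),
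$$\text{gradients of }Y\text{ change by at most }C(Rn)^{1/3}\max_{t\ge1}\|r_t(x)\|_\infty.\tag{4}$$
The same proof applies to $U\in\mathcal H$, with $r_t$ the total derivative of $U$ with respect to the block $|\tilde Z^{(t)}|$.

## S.3 Cumulants and Edgeworth expansions at fixed weights

**Lemma S.3.** *Let $H$ be a $1$-Lipschitz map of the input, and let $r\ge1$. Then $|\kappa[F,H^r]|\le r!\,\|\bar F\|$ for every $F\in L^2$. Every flattening of $\kappa[H^r]$ with at least one index on each side has operator norm at most $C_r$.*

*Proof.* Define the Appell tensors $P_r$ by
$$\sum_r\langle P_r(H),\xi^{\otimes r}\rangle/r!=e^{\xi\cdot H}/\mathbb Ee^{\xi\cdot H}.$$
Then $\kappa[F,H^r]=\mathbb E[FP_r]$, and $\mathbb EP_r=0$ for $r\ge1$. For a symmetric tensor $B$, we have $\nabla_H\langle B,P_r\rangle=rB(P_{r-1},\cdot)$. Poincaré's inequality and induction give $\|\langle B,P_r\rangle\|\le r!\,|B|$, which proves the first claim.

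It follows that the matrix $\mathbb E[P_p\otimes P_q]$ has norm at most $p!\,q!$. This matrix is the sum of products of cumulants over partitions in which every block meets both groups of indices. The one-block term is the desired flattening. All other terms are tensor products of flattenings of lower order, so induction proves the second claim. ∎

By rescaling and concatenating, these bounds apply to joint cumulants of several maps, multiplied by the product of their Lipschitz constants.

Now fix a neuron in layer $\ell$, with incoming row $w$ and, if $\ell<L$, outgoing column $v$. Let $g=\sqrt{n/2}\,(w,v)$, a standard Gaussian vector. Set $\eta=n^{-1/2+\delta}$, where $0<\delta\le1/30$ is chosen in Section S.6.

**Definition.** A *probe* is a function $Y(x)=\langle g,\Gamma(x)\rangle$, where $\Gamma$ is independent of $g$, centered and $\eta$-Lipschitz, with $\mathbb E|\Gamma|^2\le C$. A function is *oblivious* if it is independent of the coordinates of $g$ used by the probes under discussion.

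With $a=\operatorname{Cov}(h,Z)$, both $\bar Z$ and $a\cdot\bar h$ are probes that use only $w$, for any choice of $\delta$.

**Lemma S.4.** *Let $Y_1,\dots,Y_p$ be probes, let $F$ be oblivious, and let $r\ge0$.*

(a) *$|\kappa[F,Y_1,\dots,Y_p,h^r]|\prec n^{-p/5}\|F\|$.*

(b) *$|\kappa[Y_1,\dots,Y_p,h^r]|$ is $\prec n^{-p/20}$ if $p\ge3$, and $\prec\eta$ if $p=2$ and $r\ge1$. Also $\operatorname{Cov}(Y_1,Y_2)-\mathbb E\langle\Gamma_1,\Gamma_2\rangle\prec\eta$.*

(c) *$|\kappa[Y_1,h^r]|\le C$ w.o.p. If $r\ge2$, then $\|\kappa[Y_1,h^r]\|_{\rm inj}\prec\eta$.*

*Proof.* If a tensor $B$ is independent of $g$, then $|B(g^p,\cdot)|\prec n^{p/4}|B|$. Indeed, the Wick expansion of $g^{\otimes p}$ involves at most $p/2$ partial traces, each costing a factor $\sqrt{2n}$, and hypercontractivity applies.

By Lemma S.3, $|\kappa[F,\Gamma_1,\dots,\Gamma_p,h^r]|\le C\eta^p\|F\|$, which gives (a). Taking $F$ to be each coordinate of $\Gamma_1$ gives $|\kappa[\Gamma_1,\dots,\Gamma_p,h^r]|\le C\eta^{p-1}$. This proves (b) for $p\ge3$.

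For $p=2$, the same bound shows that the fluctuation about the mean over $g$ is $\prec\eta$. For $r\ge1$, that mean equals
$$\kappa[\langle\Gamma_1,\Gamma_2\rangle,h^r]-\sum_{\emptyset\ne I\subsetneq[r]}\kappa[\Gamma_1,h^I]^\top\kappa[\Gamma_2,h^{I^c}].$$
The first term is $O(\eta)$, since $\operatorname{Var}\langle\Gamma_1,\Gamma_2\rangle\le C\eta^2$. Each other term multiplies a matrix of operator norm $O(\eta)$ by one of Frobenius norm $O(1)$.

For (c), part (b) gives $\|Y_1\|\le C$, so Lemma S.3 bounds the Frobenius norm. A flattening of $\kappa[Y_1,h^r]$ is a matrix Gaussian series. Its parameter $\sigma$ is the larger norm of two flattenings of $\kappa[\Gamma_1,h^r]$, which is $O(\eta)$. ∎

The *Wick monomials* in a tuple $Y$ of probes are the derivatives at $t=0$ of
$$\exp\Big(t\cdot Y-\tfrac12\textstyle\sum_{i,j} t_it_j\,\mathbb E\langle\Gamma_i,\Gamma_j\rangle\Big).$$
For the single probe $\bar Z$ they are $H_j=s^j\mathrm{He}_j(\bar Z/s)$. Let $p$ be the $\mathcal N(\mu,s^2)$ density. For a truncation order $J$, put
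$$p_F(z)=p(z)\sum_{j<J}\frac{\mathbb E[FH_j]}{j!\,s^j}\mathrm{He}_j\Big(\frac{z-\mu}s\Big),\qquad\text{so that}\qquad\int\chi\,p_F=\sum_{j<J}\frac{\widehat\chi_j}{j!}\mathbb E[FH_j].$$

**Lemma S.5.** (a) *Let $Q$ be a Wick monomial of degree $j$, let $F$ be oblivious and vector-valued, and let $X'$ be an independent input. Then*
$$|\mathbb E[FQ]|^2\prec\eta^j\,\mathbb E|\langle F(X),F(X')\rangle|+n^{-A}.$$

(b) *If $F$ is independent of $w$ and $\|F\|\le1$, then $\mathbb E[F\chi(Z)]-\int\chi\,p_F$ is negligible, uniformly over $\chi$ with $\int(\chi^2+\chi'^2)\le1$.*

*Proof.* Multiply the generating functions at $(t,x)$ and $(t',x')$, and average over $g$. The result is $e^{q(t,t')}$ for a quadratic form $q$. Its coefficients are the inner products $\langle\Gamma_i(x),\Gamma_j(x')\rangle$ and the centered inner products at a single input. All are $\prec\eta$ by Poincaré's inequality. Hence $\mathbb E_g[Q(x)Q(x')]\prec\eta^j$, and hypercontractivity gives (a).

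For (b), let
$$e(\omega)=\mathbb E[Fe^{i\omega\bar Z}]-e^{-s^2\omega^2/2}\sum_{j<J}\frac{(i\omega)^j}{j!}\mathbb E[FH_j].$$
First suppose $|\omega|\ge C_A\sqrt{\log n}$. The mean square of the first term over $w$ is
$$\mathbb E\big[F(X)F(X')e^{-\omega^2|\Gamma(X)-\Gamma(X')|^2/2}\big],$$
and $|\Gamma(X)-\Gamma(X')|^2\ge s^2$ w.o.p. So both terms have mean square $O(n^{-4A})$ when $C_A$ is large.

For smaller $|\omega|$, apply Taylor's theorem to $\mathbb E[Fe^{i\omega\bar Z+s^2\omega^2/2}]$. The mean square of its $J$th derivative is an average of $F(X)F(X')$ against a derivative of $e^q$ of order $2J$. That derivative is $\prec\eta^J$, and it has polynomially bounded moments in this range of $\omega$.

Thus $\sup_\omega\mathbb E_w|e(\omega)|^2=O(n^{-4A})$ for large $J$. By Markov's inequality, $\int|e(\omega)|^2(1+\omega^2)^{-1}d\omega$ is negligible. Fourier inversion and Cauchy–Schwarz complete the proof. ∎

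By linearity, (b) holds uniformly over combinations of polynomially many such $F$ with polynomially bounded coefficients. **The coefficients may depend on $w$.** It also applies to $\chi=\phi^m$ and $\chi=|z|$, after cutting off at $|z|=n$.

## S.4 Dependence on a single neuron

**Proposition S.6.** *For each truncation order $M$, there are $\lambda\in[n^{-3},1]$ and functions $f_0,b,b_1,\dots,b_M$, all independent of $w$, with the following properties. Write*
$$f^*=f_0+\lambda\sum_{m=1}^Mb_m\phi(Z)^m,\qquad\beta_0=\mathbb Eb,\qquad\beta=\operatorname{Cov}(h,b).$$

(a) *Both $\mathbb E[(f-f^*)q]$ and $\mathbb E[(f-f^*)q\chi(Z)]$ are negligible. This is uniform over bounded-degree polynomials $q$ in $h$ with polynomially bounded coefficients, and over $\chi$ as in Lemma S.5.*

(b) *$f_0\prec1$, $\;b_1-b\prec n^{-c}$ and $b_m\prec n^{-(m-1)/10}$.*

(c) *If $\ell=L$, then $b=\pm1$. Otherwise $\bar b$ is a probe that uses only $v$, and its map is $O(n^{-1/2+\delta/2})$-Lipschitz. In that case $\beta_0\prec1$ and $c\le|\beta|\le C$.*

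(d) *Let $V$ be a space of centered functions determined by the earlier layers, with $\dim V\le n^{1-t}$ for a fixed $t>0$. Then the projection of $b$ onto $V$ has norm at most $n^{-c(t)}$.*

*Proof.* If $\ell=L$, then $f$ is exactly affine in $\phi(Z)$. Take $\lambda$ to be the magnitude of the output weight. Now assume $\ell<L$.

Let $f(x,z)$ be the output when the neuron's activation is replaced by $z$. It is independent of $w$. Put $R=n^{1/10}$ and $\lambda=n^{-1/2}$. Define $f_0+\lambda\sum b_mz^m$ to be the interpolant of $f(x,\cdot)$ at the nodes $0,R/M,\dots,R$.

**Part (a).** Fix the first $\ell$ layers, and average $f(x,z)f(x',z')$ over the later weights. The result is the expectation of a fixed function of $n$ independent $\mathcal N(0,\mathsf G)$ pairs, and this function has bounded $L^2$ norm. Here
$$\mathsf G=\mathsf G_0(x,x')+\frac2n\begin{pmatrix}z^2&zz'\\zz'&z'^2\end{pmatrix},$$
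and $\mathsf G_0$ is well conditioned w.o.p. by (3).

Differentiate the product density $r$ times in $\mathsf G$ and divide by the density. The result is a sum of products of at most $r$ independent centered terms, with $L^2$ norm $O(n^{r/2})$. So the average has bounded derivatives of every fixed order in $(z,z')/n^{1/4}$, for $z,z'\in[0,R]$. Its interpolation error in both variables is therefore $O((R/n^{1/4})^{2M+2})$.

Since $\phi(Z)\le R$ w.o.p., it follows that $\mathbb E[(f-f^*)q]$ has mean square $O(n^{-3M/10})\|q\|^2$ over the later weights, for any $q$ determined by the first $\ell$ layers. Apply this to monomials in $h$ times $e^{i\omega Z}$, and conclude as in Lemma S.5(b).

**Part (b).** At $z=0$, each vector $\partial_zZ^{(t)}$ is an independent bounded linear image of $v$, so its entries are $\prec n^{-1/2}$. By Lemma S.2(b), changing signs one layer at a time shows that $\partial_zX^{(L)}$ varies by $\prec n^{-1/2}(Rn)^{1/3}=n^{-2/15}$ on $[0,R]$.

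Integrate in $z$ and multiply by the independent row $W^{(L+1)}$. At each node this gives
$$f(x,z)-f(x,0)-z\langle v,\gamma(x)\rangle\prec n^{-1/2}R\,n^{-2/15},$$
where $\gamma=\partial f/\partial Z^{(\ell+1)}$ is evaluated with the neuron deleted. Note that $\gamma$ is independent of $(w,v)$. Interpolating gives $b_1-\sqrt n\langle v,\gamma\rangle\prec n^{-2/15}$ and $b_m\prec R^{1-m}$. Also $f_0\prec1$, since it is Gaussian in the output row.

Next we smooth $\gamma$. By (4), for $x$ in a set of overwhelming probability and any $x'$,
$$|\gamma(x)-\gamma(x')|\le C\log n\,\big((1+|x-x'|)/\sqrt n\big)^{1/3}.$$
Restrict $\gamma$ to a maximal $n^{1/2-\delta/2}$-separated subset of that set, and extend by Kirszbraun's theorem. We obtain an $n^{-1/2+\delta/2}$-Lipschitz map $\Gamma$ with $\Gamma-\gamma\prec n^{-\delta/6}$. Set $b=\sqrt n\langle v,\Gamma\rangle$. Since $v$ is an independent Gaussian vector, $b_1-b\prec n^{-\delta/6}$.

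**Part (c).** Let $\gamma_j$ be the degree-$j$ Hermite component of $\gamma$. Lemma S.2(c) says that $\sum_j\rho^j\|\gamma_j\|^2=k(\rho)+o(1)$. Taking $\rho=0$ gives $|\mathbb E\gamma|\ge c$. Taking a small fixed $\rho$ gives
$$\rho\|\gamma_1\|^2\ge k(\rho)-k(0)-C\rho^2-o(1)\ge c.$$
Since $h$ contains $x$, the matrix $\operatorname{Cov}(h,\Gamma)$ has Frobenius norm between $c$ and $C$. Its operator norm is $O(\eta)$, so $|\beta|$ concentrates. We also record that concentration of $\langle\Gamma,\mathbb E\Gamma\rangle$ gives
$$\langle\gamma(x),\mathbb E\gamma\rangle\ge c\quad\text{w.o.p.}\tag{5}$$

**Part (d).** Construct a second smoothing $\Gamma'$, with $t/2$ in place of $\delta$. Every centered unit function $e$ satisfies $|\mathbb E[e\Gamma']|\le n^{-1/2+t/4}$. So the projection of $\Gamma$ onto $V$ has norm at most $n^{-t/4}+\|\Gamma-\Gamma'\|$. Now contract with $\sqrt n\,v$. ∎

**Lemma S.7.** *For $1\le\ell\le L+1$, the features have the following properties.*

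(a) *$\|u\cdot\bar h\|^2\ge c\sum_j\varphi(\alpha_j)^2u_j^2$, where the sum is over the neurons of layer $\ell-1$.*

(b) *$\Sigma\succeq n^{-C}I$.*

(c) *For each fixed $t>0$ there is $t'>0$ such that $\Sigma$ has at most $n^{1-t'}$ eigenvalues below $n^{-t}$.*

*Proof.* For $\ell=1$ we have $\Sigma=I$, so assume $\ell\ge2$. Take a large constant $k$. For each neuron $j$ in layer $\ell-1$, use (2) to choose $k_j\in\{k,k+1\}$ with $|\mathrm{He}_{k_j-2}(\alpha_j)|\ge c$. Let $q_j$ be that neuron's Wick monomial $H_{k_j}$.

Every feature except $|\tilde Z_j|$ is independent of the neuron's incoming row. By Lemma S.5(a), its covariance with $q_j$ is $\prec\eta^{k/2}$, and so is $\mathbb Eq_j$.

For the remaining feature, apply Lemma S.5(b) with $F=q_j$ and $\chi(z)=|z|$. The product $H_{k_j}H_i$ is a combination of the $H_m$ with $m\ge|k_j-i|$, and $\mathbb EH_m\prec\eta^{m/2}$. So the terms with $i\le1$ are $\prec\eta^{(k-1)/2}$. By (1), the other terms with $i\ne k_j$ are $\prec\eta^{1/2}\varphi(\alpha_j)$, while the term $i=k_j$ has magnitude at least $c\varphi(\alpha_j)$.

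Poincaré's inequality gives $\|\operatorname{Cov}(q)\|_{\rm op}\le C$. Therefore
$$C\|u\cdot\bar h\|\ge|\operatorname{Cov}(q,u\cdot h)|\ge c\Big(\sum_j\varphi(\alpha_j)^2u_j^2\Big)^{1/2}-n^{-A}|u|.$$
Removing the top block of $u$ changes $\|u\cdot\bar h\|$ by at most $C$ times the norm of that block. Induction on $\ell$ then gives $\|u\cdot\bar h\|\ge(c\varphi_*)^\ell|u|$, for any $\varphi_*\in[n^{-C},1]$ that lower bounds $\varphi(\alpha_j)$ on the support of $u$. Lemma S.1 now yields (b) and (c). Part (b) absorbs the error term above, giving (a). ∎

## S.5 Locating neurons

### S.5.1 Every neuron is isolated

Since $a\cdot Sw=\operatorname{Var}Z$, we have $c\le|a|\le C$.

**Proposition S.8.** *There are constants $k,B$ depending only on $L$ such that the following holds. For each neuron of layer $\ell$, there are $K\in\{3k+6,3k+7\}$ and a vector $\zeta$ with $n^{-C}\le|\zeta|\le n^C$ for which $T=\kappa[f,h^K]$ satisfies*
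$$|T(a^k,\cdot)|\le B|\zeta|,\qquad\|(T-T_0)(a^k,\cdot)\|_{\rm inj}\le n^{-c}|\zeta|.$$
*Here $T_0$ is the symmetric tensor with $T_0(\xi^K)=\langle a,\xi\rangle^{K-1}\langle\zeta,\xi\rangle$.*

*Proof.* We choose $k$ first, and then the truncation orders. Apply Proposition S.6(a) and Lemma S.5(b) to each entry of $T=\mathbb E[fP_K(h)]$. Up to negligible error,
$$T=\kappa[f_0,h^K]+\lambda\sum_{m=1}^M\sum_{j<J}\frac{\widehat{\phi^m}_j}{j!}\,\mathbb E[b_mH_jP_K].$$

**The diagram sum.** The last expectation has generating function
$$\mathbb E[b_me^{z\bar Z+\xi\cdot h}]\,e^{-s^2z^2/2}\big/\,\mathbb Ee^{\xi\cdot h}.$$
So it is a sum of products of cumulants, over partitions of one copy of $b_m$, $j$ copies of $\bar Z$ and $K$ copies of $h$. Every block must contain $b_m$ or a copy of $\bar Z$. A block $\{\bar Z,\bar Z\}$ has the modified value $\operatorname{Var}Z-s^2$.

Contracting with $a^k$ turns $k$ copies of $h$ into the probe $a\cdot\bar h$. Call a block *large* if it is one of the following:

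- the pair $\{\bar Z,a\cdot\bar h\}$;
- one copy of $\bar Z$ with some uncontracted copies of $h$;
- $b_m$ with zero or more uncontracted copies of $h$.

Large blocks have norm $O(1)$. By Lemma S.4, any other block with $p$ probes has norm $\prec n^{-p/20}$. In both cases, the block containing $b_m$ carries an extra factor $\|b_m\|$. At least $k-j$ probes lie outside large blocks.

**Terms without the factor $\varphi(\alpha)$.** The $f_0$ term is $\prec n^{-k/5}$. A term with $j\le m$ is
$$\prec n^{-(m-1)/10-(k-m)_+/20}\le n^{-(k-1)/20}.$$
Since $\lambda\varphi(\alpha)\ge n^{-C}$, we can fix $k$ so that all these terms are at most $\lambda\varphi(\alpha)/n$.

**The remaining terms.** For $j>m$, the coefficient (1) is $\prec\varphi(\alpha)$. At a cost of $n^{-c}\lambda\varphi(\alpha)$ in Frobenius norm, we can therefore discard $m\ge2$, replace $b_1$ by $b$, and keep only partitions whose blocks are all large.

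Such a partition has $j\le K$. It has $j\le K-1$ unless $\{b\}$ is a block. Since $\|\bar b\|\le C$, we obtain
$$|T(a^k,\cdot)|\le C\lambda\varphi(\alpha)(1+|\alpha|)^{K-3}\big((1+|\alpha|)|\beta_0|+1\big).\tag{6}$$

By Lemma S.4(c), a large block with two or more uncontracted indices has injective norm $\prec\eta$. The partitions that remain pair every $\bar Z$ with one copy of $h$, and attach at most one copy to $b$. Up to terms already discarded, they sum to $T_0(a^k,\cdot)$ with
$$\zeta=\lambda\big(\widehat\phi_K\beta_0\,a+K\widehat\phi_{K-1}\beta\big).$$

The two summands are nearly orthogonal, since $\langle a,\beta\rangle\prec n^{-1/5}$ by Lemma S.4(a). If $(1+|\alpha|)|\beta_0|\ge1$, choose $K$ so that (2) holds in degree $K-2$. Otherwise $\ell<L$ and $|\beta|\ge c$, and we choose $K$ so that (2) holds in degree $K-3$. In either case $|\zeta|$ is at least a constant times the right side of (6). ∎

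### S.5.2 Isolated directions can be found

The next result assumes nothing about $T$ away from $a$. This is why stronger neurons do not hide weaker ones.

**Proposition S.9.** *Fix $k$, $B$ and $K\ge3k+6$. Let $T$ be a symmetric tensor of order $K$ on $\mathbb R^N$. Suppose unit vectors $a,\zeta$ satisfy*
$$|T(a^k,\cdot)|\le B,\qquad\|(T-T_0)(a^k,\cdot)\|_{\rm inj}\le\nu,$$
*with $T_0$ as above and $1/N\le\nu=o(1)$. A randomized algorithm runs in time $N^{O(1)}$ and w.o.p. outputs a list containing a vector within $C\sqrt\nu$ of $a$. The constants depend only on $k,B,K$.*

*Proof.* **Factoring a quadratic form.** For $u$ within a small constant of $a$, differentiation gives
$$T_0(u^{K-2},\xi,\xi)=\langle a,\xi\rangle\langle\zeta_u,\xi\rangle,\qquad\zeta_u=\tfrac1K\langle a,u\rangle^{K-3}\big((K-2)\langle\zeta,u\rangle a+2\langle a,u\rangle\zeta\big),$$
with $|\zeta_u|\ge1/K$. Let $\lambda_+\ge0\ge\lambda_-$ be the extreme eigenvalues of this form, with eigenvectors $e_\pm$. Its two linear factors are proportional to $\sqrt{\lambda_+}e_+\pm\sqrt{-\lambda_-}e_-$.

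By the Weyl and Davis–Kahan bounds, a perturbation of operator norm $\nu'$ moves each $\sqrt{|\lambda_\pm|}e_\pm$ by $O(\sqrt{\nu'})$, up to sign. So a $\nu'$-approximation to the form yields four unit vectors, one of which is within $C\sqrt{\nu'}$ of $a$.

**Reaching constant accuracy.** Split the indices into groups of sizes $K-2k-2$, $k+1$ and $k+1$. Fix a large constant $D$. Flatten $T$ with the second group on one side, and let $\Pi$ project away the singular vectors on that side whose singular values exceed $D$. For a unit vector $\xi$ we have $|T(a^k,\xi,\cdot)|\le B$, so
$$|(I-\Pi)(a^{\otimes k}\otimes\xi)|\le B/D.$$

For $z$ in the first group, define the matrix $M(z)=\Pi\,T(z,\cdot,\cdot)\,\Pi$. Let $y=a^{\otimes(K-2k-2)}$. Then $|M(y)|\le B$, and for unit $\xi,\xi'$,
$$M(y)\big[a^{\otimes k}\otimes\xi,\ a^{\otimes k}\otimes\xi'\big]=T(a^{K-2},\xi,\xi')+O(1/D).\tag{7}$$

Draw a standard Gaussian $z=z_\perp+ty$. The choice of $\Pi$ gives $\sum_iM(e_i)^2\preceq D^2I$. So $\|M(z_\perp)\|_{\rm op}\le CD\sqrt{\log N}$ with probability at least $1/2$. Independently, with probability $N^{-O(D^4)}$, we have $t\in[t_0,t_0+1]$ for $t_0=D^2\sqrt{\log N}$. Among polynomially many trials, w.o.p. one satisfies both conditions. For that trial,
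$$\|M(z)/t_0-M(y)\|_{\rm op}\le C/D.$$

Delete the singular values of $M(z)/t_0$ below $2C/D$, obtaining $\hat M$. In a successful trial, $|\hat M|\le2B$ and $\|\hat M-M(y)\|_{\rm op}\le3C/D$. Discard any trial with $|\hat M|>2B$.

View $\hat M$ as a linear map from tensors of order $2k$ to $N\times N$ matrices. It has at most $4B^2D^2$ singular values above $1/D$. So the image of the unit ball has an $O(1/D)$-net of constant size, computable by a singular value decomposition. By (7), this net contains an $O(1/D)$-approximation to $T(a^{K-2},\cdot,\cdot)$ in operator norm. Symmetrizing and factoring gives a vector within $O(D^{-1/2})$ of $a$.

**Improving the accuracy.** Suppose $u=a+d$, with $|d|$ below a small constant. Expand $u^{\otimes(k+2)}$, and let $y$ now be the sum of the terms containing at most two copies of $d$. Then $|u^{\otimes(k+2)}-y|\le C|d|^3$ and $|T(y,\cdot)|\le2B$.

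Let $y'$ be the nearest point to $u^{\otimes(k+2)}$ in the ellipsoid $\{z:|T(z,\cdot)|\le2B\}$. Then $|y'-y|\le C|d|^3$. Since both $y$ and $y'$ lie in the ellipsoid,
$$T(y',y',u^{K-2k-6},\cdot,\cdot)=T(y,y,u^{K-2k-6},\cdot,\cdot)+O(|d|^3).$$
Every term of $y$ contains $k$ copies of $a$. So on the right we can replace $T$ by $T_0$ at a cost of $O(\nu)$ in operator norm. We can then replace $y$ by $u^{\otimes(k+2)}$ at a cost of $O(|d|^3)$.

Factoring the left side therefore gives four vectors, one within $C(|d|^{3/2}+\sqrt\nu)$ of $a$. Repeat for $O(\log\log N)$ rounds, keeping all branches. ∎

## S.6 Polishing

The matrix $\Sigma$ can be badly conditioned. We therefore need estimates that are uniform over the $L^2$ unit ball of $\mathcal H$.

Split $\mathcal H=\mathbb R\oplus V_+\oplus V_-$ along the eigenvectors of $\Sigma$, at eigenvalue $n^{-1/10}$. By Lemma S.7, $\dim V_-\le n^{1-t}$ for some $t\in(0,1)$. **Fix $\delta=\min(t/10,1/30)$.**

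Write $\mathbb E^*$ for the expectation in which probes and elements of $\mathcal H$ are replaced by jointly Gaussian variables with the same means and covariances.

**Lemma S.10.** *Let $Q$ be a bounded-degree polynomial in boundedly many probes, with coefficients $\prec1$. Uniformly over $D,D'\in\mathcal H$ of unit norm,*
$$\mathbb E[QDD']=\mathbb E^*[QDD']+O(n^{-c}).$$

*Proof.* It suffices to treat a Wick monomial of degree $j\ge1$. By Lemma S.4(b), the covariances used in its definition differ from the true ones by $\prec\eta$. Let $e$ be the vector formed by an orthonormal basis of $\mathcal H$ adapted to the splitting.

*Case $j\ge3$.* Apply Lemma S.5(a) to $F=e\otimes e$. We have $\mathbb E\langle e(X),e(X')\rangle^2=\dim\mathcal H$, so $|\mathbb E[FQ]|^2\prec n\eta^3$. The Gaussian expectation is $\prec\eta$.

*Case $j=2$.* If $D,D'\in V_+$, the difference is $\kappa[Y_1,Y_2,D,D']\prec\eta n^{1/10}$, by Lemma S.4(b).

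If $D\in\mathbb R\oplus V_-$, restrict the first factor of $F$ to that space. Cauchy–Schwarz gives $\mathbb E|\langle F(X),F(X')\rangle|\le Cn^{1-t/2}$, so $|\mathbb E[FQ]|^2\prec\eta^2n^{1-t/2}$. The Gaussian expectation is also small, because a probe's projection onto $V_-$ has norm $\prec\eta n^{(1-t)/2}$.

*Case $j=1$.* The difference is $\kappa[Y,D,D']$, so we may restrict to centered functions. This is a matrix Gaussian series with $\sigma=\sup_D|\mathbb E[D\,e\otimes\Gamma]|$. By Lemma S.3, the coordinates of $e$ in $V_+$ contribute at most $C\eta n^{1/20}$.

For a coordinate $e_i$ in $V_-$, we have $\mathbb E|De_i|\le1$ and $\|De_i\|\le n^C$. Every unit projection of $\Gamma$ is at most $\eta\log n$ w.o.p., so $|\mathbb E[De_i\Gamma]|\le2\eta\log n$. Together these coordinates contribute $\prec\eta n^{(1-t)/2}$. ∎

Apply this lemma to the coefficients of $p_F$, where $F=QDD'$ and $Q$ is $1$, $b$ or $b\psi$. Here $\psi\in\mathcal H$ is a probe plus a constant $\prec1$. The Gaussian coefficients are those of the polynomial $\mathbb E^*[F\mid Z=z]$. So for $|z|\le1$,
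$$p_F(z)=p(z)\big(\mathbb E^*[F\mid Z=z]+O(n^{-c})\|D\|\|D'\|\big).$$
Let $\tau=n^{-c}$, and let $\chi_0$ be a fixed Lipschitz function of compact support. Lemma S.5(b) now gives
$$\tfrac1\tau\mathbb E\big[QDD'\chi_0(Z/\tau)\big]=p(0)\Big(\mathbb E^*[QDD'\mid Z=0]\int\chi_0+O(n^{-c})\|D\|\|D'\|\Big).\tag{8}$$
In particular, by Cauchy–Schwarz,
$$\tfrac1\tau\mathbb E\big[|DD'|\,\mathbf 1_{|Z|\le2\tau}\big]\prec p(0)\|D\|\|D'\|.\tag{9}$$

Choose a smooth odd function $\chi$ supported on $1\le|z|\le2$, with
$$\int_0^\infty\chi=1,\qquad\int_0^\infty z^j\chi(z)\,dz=0\quad(1\le j\le R),$$
where the constant $R$ is large in terms of $A$. On $[1,2]$ it can be taken to be a bump function times a polynomial. Define
$$\mathcal J_U(q)=\tfrac1\tau\mathbb E[f\,q\,\chi(U/\tau)].$$
For $D=d_0+d\cdot\bar h$, write $[D]=|(d_0,d)|$.

**Lemma S.11.** *Let $\psi$ be as above or equal to $1$. Uniformly over $\sigma\in[c,C]$ and over $D,D',\psi'\in\mathcal H$ with $[D]\le2\tau^2$, $\|D'\|\le1$ and $[\psi'-\psi]\le n^{-c}$,*
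$$\mathcal J_{\sigma Z+D}(\psi'D')=-\Lambda\big(\mathbb E^*[b\psi DD'\mid Z=0]+O(n^{-c})\|D\|\big)+O(n^{-A}),$$
*where $\Lambda=\lambda p(0)/\sigma^2\ge n^{-C}$.*

*Proof.* By rescaling $\tau$ and $D$, we may take $\sigma=1$. Gaussian concentration gives $D\prec\tau^2$. Taylor-expand $\chi((Z+D)/\tau)$ in $D$ to a large constant order, and then replace $f$ by $f^*$. Up to negligible error, we obtain the terms
$$\frac1{r!\,\tau}\mathbb E\big[F_m\,\psi'D'\,(D/\tau)^r\,\phi(Z)^m\chi^{(r)}(Z/\tau)\big],$$
where $F_0=f_0$, $F_m=\lambda b_m$ for $m\ge1$, and $\phi^0=1$.

If $m=0$ or $r=0$, apply Lemma S.5(b) with $F=F_m\psi'D'(D/\tau)^r$. The derivatives of $p_F$ are $O(\|F\|)=O(n^C)$. Taylor-expand $p_F$ at zero. The vanishing moments of $\chi$ leave $O(n^C\tau^R)$, which is $O(n^{-A})$ for large $R$.

If $m=r=1$, use (9) to replace $b_1\psi'$ by $b\psi$. Then apply (8) with $\chi_0=\phi\chi'$, whose integral is $-1$. This gives the main term.

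Every other term has an extra factor $D/\tau$ or $\phi(Z)$, which is $\prec\tau$ on the support of $\chi(Z/\tau)$. By (9), these terms belong to the error. ∎

**Proposition S.12.** *Fix $c_0>0$ depending only on $L$. Given an approximation to $\pm(a/|a|,\alpha)$ within $n^{-c_0}$, one can compute $U\in\mathcal H$ with $[U\mp\tilde Z]\le n^{-A}$ in time $n^{O(A)}$.*

*Proof.* The procedure below commutes with negating its input, so assume the sign is positive.

**A starting point.** Let $(u,\hat\alpha)$ be the input. Set
$$u_0=(\Sigma+n^{-c_0/2}I)^{-1}u,\qquad U_0=\hat\alpha+u_0\cdot\bar h/\|u_0\cdot\bar h\|.$$
We have $a=\Sigma Sw$. By Lemma S.7(c), the Gaussian vector $Sw$ has norm at most $n^{-c}$ in the eigenspaces of $\Sigma$ below $n^{-c_0/4}$. Hence $\big|u_0-Sw/|a|\big|\le n^{-c}$. We can therefore fix $\tau=n^{-c}$ so that $[U_0-Z/s]\le\tau^3$.

Define
$$\mathcal H_0=\{D\in\mathcal H:\operatorname{Cov}(D,U_0)=0\},\qquad\mathcal C=\{U_0+D:D\in\mathcal H_0,\ [D]\le\tau^2\}.$$
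With $\sigma=1/\operatorname{Cov}(Z,U_0)$, the convex set $\mathcal C$ contains $\sigma Z$.

Unit elements of $\mathcal H_0$ have covariance $O(\tau^3)$ with $Z$. Probes that use only $v$ have covariance $\prec\eta$ with $Z$. For these variables, we may drop the conditioning in Lemma S.11.

**Estimating the sensitivity $b$.** Let $\Pi_0$ be the orthogonal projection onto $\mathcal H_0$. Lemma S.11 gives, for $\|D'\|\le1$,
$$\frac{\mathcal J_{U_0-\tau^2}(\Pi_0D')-\mathcal J_{U_0+\tau^2}(\Pi_0D')}{2\tau^2}=\Lambda\big(\mathbb E[bD']+O(n^{-c_1})\big).$$
Evaluating on $1$ and on the coordinates of $\bar h$ estimates $\Lambda(\beta_0,\beta)$ with Euclidean error $O(\Lambda n^{-c_1})$. Let $\hat\Lambda$ be the norm of the estimate. Then $\hat\Lambda^2\asymp\Lambda^2(1+\beta_0^2)$.

Put $\rho=n^{-\min(c_1,\delta)/2}$ and
$$\psi=\beta_0+\beta^\top(\Sigma+\rho I)^{-1}\bar h.$$
Then $\bar\psi$ is a probe that uses only $v$. Its map has no larger mean square than that of $\bar b$, and its Lipschitz constant is $O(n^{-1/2+\delta/2}\rho^{-1/2})\le\eta$. Applying the same formula to our estimate gives $\hat\psi$ with $[\hat\psi/\Lambda-\psi]\le n^{-c}$.

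**Positivity.** The function $b$ changes sign, but weighting by $\psi$ gives a positive form. Let $b_\perp=b-\psi$, which is centered. Gaussian integration by parts gives
$$\mathbb E^*[b\psi D^2]=\mathbb E^*[\psi^2D^2]+\operatorname{Cov}(b_\perp,\psi)\|D\|^2+2\operatorname{Cov}(b_\perp,D)\,\mathbb E[\psi D].$$

- The second term is nonnegative, since $\operatorname{Cov}(b_\perp,\psi)=\rho\,\beta^\top(\Sigma+\rho I)^{-2}\beta$.
- The third term is $O(n^{-c})\|D\|^2$, because the projection of $b_\perp$ onto $\mathcal H$ is small. On eigenspaces above $\sqrt\rho$ it has norm $O(\sqrt\rho)$. On the rest, Lemma S.7(c) and Proposition S.6(d) apply.
- The first term is at least $c\|\psi\|^2\|D\|^2$. Indeed, any Gaussian variable has magnitude at least $c$ times its $L^2$ norm with probability $3/4$.

The bound on $b_\perp$ and Proposition S.6(c) also give $\|\psi\|^2\asymp1+\beta_0^2$. With Hölder's inequality for the upper bound, the symmetric form $\mathbb E^*[b\psi DD']$ has all eigenvalues $\asymp1+\beta_0^2$.

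**Iteration.** Let $G_U\in\mathcal H_0$ represent the functional $D'\mapsto\mathcal J_U(\hat\psi D')/\hat\Lambda^2$. Starting at $U_0$, replace $U$ by the $L^2$ projection of $U+G_U/\log n$ onto $\mathcal C$.

By Lemma S.11, each step multiplies $\|U-\sigma Z\|$ by at most $1-c/\log n$ and adds at most $n^{C-A}$. Run $\log^3n$ steps and normalize the variance. Lemma S.7(b) converts the $L^2$ error into a coefficient error. Increasing $A$ by a constant absorbs the losses. ∎

## S.7 The kink test

Let $t=n^{-C_1}$ for a large constant $C_1$. Consider $U\in\mathcal H$ with variance $1$ and $[U]\le\log n$. Let $\Psi_U(x)$ be the indicator that all three of the following hold:

1. $|U(x)|\le t\log n$.
2. The derivatives of $U$ in (4), with respect to the hidden feature blocks, have entries at most $n^{-0.45}$ in magnitude.
3. Every neuron below layer $\ell$ has $|\tilde Z_j(x)|\ge t\log n$.

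Put $\Delta_mf(x)=f(x+te_m)+f(x-te_m)-2f(x)$, and define
$$\mathcal S(U)=t^{-2}\sum_{m=1}^n\mathbb E[\Psi_U\,\Delta_mf].$$
This can be estimated from samples, because
$$\mathbb E[\Psi(X)f(X\pm te_m)]=\mathbb E\big[f(X)\Psi(X\mp te_m)e^{\pm tX_m-t^2/2}\big].$$

**Lemma S.13.** *For every such $U$ and every hidden neuron $j$, at least one of the following holds.*

- *$\|U-\sigma Z_j\|\le n^{-1/11}$ for some real $\sigma$.*
- *The probability that conditions 1 and 2 hold and $|\tilde Z_j|\le t\log n$ is at most $n^Ct^2$, where $C$ does not depend on $C_1$.*

*Proof.* Discard the inputs where Lemma S.2 fails for $Z_j$. Split the remaining event according to whether $\nabla U$ is within $1/n$ of a multiple of $\nabla Z_j$.

If it is not, some $2\times2$ minor of $(\nabla U,\nabla Z_j)$ has magnitude at least $c/n^2$. Fix the other $n-2$ coordinates. The resulting plane has at most $(n+1)^{2L}$ cells on which the network is affine. On a cell with such a minor, the event has area $O(n^2t^2\log^2n)$. Summing over cells and coordinate pairs gives probability at most $n^Ct^2$.

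Suppose the other part has probability at least $t^2$. The multiplier is $O(\log n)$, so we can round it to a grid of spacing $1/n$. We find one $\sigma$ and a set $E$ of probability at least $t^2/n^2$ on which $\Theta=U-\sigma Z_j$ satisfies $|\Theta|,|\nabla\Theta|\le C/n$.

Apply (4) to $U$ and $Z_j$. It gives $|\nabla\Theta|\le n^{-1/10}$ almost everywhere within distance $\log n$ of $E$. So $|\Theta|\le2n^{-1/10}\log n$ there. By Gaussian isoperimetry, this neighborhood has overwhelming probability. The first alternative follows. ∎

**Proposition S.14.** *For suitable constants $C_0,C_1$, the following hold with probability $1-o(1)$.*

(a) *If $|\mathcal S(U)|\ge n^{-C_0}$, then $\|U-\sigma Z\|\le n^{-1/11}$ for some $\sigma$ and some neuron $Z$ of layer $\ell$.*

(b) *If $[U\mp\tilde Z]\le t^2$ for a neuron of layer $\ell$, then $|\mathcal S(U)|\ge3n^{-C_0}$.*

*Proof.* We always have $|\Delta_mf|\le Ct$, and $\Delta_mf=0$ unless some neuron has $|Z_j|\le Ct$.

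(a) When $\Psi_U=1$, such a neuron must lie in layer $\ell$ or later. By Lemma S.13, either $|\mathcal S(U)|\le n^Ct$, or $U$ is close to $\sigma Z_j$ for one of these neurons. In the latter case $|\sigma|\asymp1$.

Suppose $j$ lies in layer $\ell'>\ell$. Then $U$ does not use the feature block of layer $\ell'-1$. Lemmas S.7(a) and S.1(c) give
$$\operatorname{Var}(U-\sigma Z_j)\ge c\sum_i\varphi(\alpha_i)^2\big(W^{(\ell')}_{ji}\big)^2\ge c,$$
a contradiction.

(b) For two distinct neurons, one is independent of the other's incoming row. So their covariance is $\prec n^{-1/5}$, and $U$ is not close to a multiple of any other neuron. Condition 2 holds w.o.p. by Lemma S.2(a). By Lemma S.13, outside an event of probability $n^Ct^2$, no other neuron has $|\tilde Z_j|\le t\log n$ when condition 1 holds.

At those inputs only $Z$ can change sign, so
$$\Delta_mf=\langle v,\gamma(x)\rangle\,\big(t|\partial_mZ|-|Z|\big)_+.$$
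Here $\gamma$ is the gradient from Proposition S.6. Deleting the neuron changes no later sign when the right side is nonzero. For $\ell=L$, the first factor is the output weight. Therefore
$$\mathcal S(U)=\langle v,\mathbb E[\gamma\,\Omega]\rangle+O(n^Ct),\qquad\Omega=t^{-2}\sum_m\big(t|\partial_mZ|-|Z|\big)_+.$$

Some $|\partial_mZ|$ is at least $c/\sqrt n$ w.o.p. Lemma S.5, with $F=1$ and a tent function, gives $\Pr(|Z|\le ct/(2\sqrt n))\ge c\,p(0)t/\sqrt n$. Hence $\mathbb E\Omega\ge c\,p(0)/n$.

By (5), $|\mathbb E[\gamma\Omega]|\ge c\,\mathbb E\Omega$, and this vector is independent of $v$. So the main term has magnitude at least $n^{-3}\mathbb E\Omega$ with probability $1-O(n^{-2})$. The same bound holds for $\ell=L$ by Lemma S.1(a). This lower bound does not depend on $t$. Choose $C_0$ first, and then $C_1$. ∎

## S.8 Proof of the main results

*Proof of Theorem 5.1.* **One layer.** First suppose that $h$ is known exactly. Perform the following steps.

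1. Estimate both tensors in Proposition S.8. Try every scale in a geometric grid of ratio $1+1/n$ on $[n^{-C},n^C]$, and run Proposition S.9 on each rescaled tensor.
2. Pair each resulting vector with each multiple of $1/n$ in $[-\log n,\log n]$. Polish each pair using Proposition S.12.
3. Keep the outputs with $[U]\le\log n$ whose estimated $|\mathcal S(U)|$ exceeds $2n^{-C_0}$.
4. Polish each survivor again, starting from $\operatorname{Cov}(h,U)/|\operatorname{Cov}(h,U)|$ and $\mathbb EU$.
5. Keep one function from each class with absolute correlation above $1/2$.

Abort any run whose intermediate quantities exceed the polynomial bounds that hold for a correct candidate.

After step 2, every neuron has an accurate representative, and by Proposition S.14(b) it survives step 3. By Proposition S.14(a), every survivor gives a valid input to Proposition S.12, provided $c_0$ is small enough. So after step 4, every function is within $n^{-A}$ of some $\pm\tilde Z_j$. Distinct neurons are nearly uncorrelated, so step 5 leaves exactly one function per neuron.

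**Precision.** Every expectation above has the form $\mathbb E[y\,q(X)]$ or $\mathbb E q(X)$, where $q$ is computable and has polynomially bounded moments. Fresh sample averages achieve error $n^{-CA}$ for all of them at total cost $n^{O(A)}$.

Suppose the coefficients of the earlier neurons are known only within $n^{-C'A}$, for a large constant $C'$. Then the computed features have error at most $n^{C-C'A}(1+|x|)$. Apart from $\Psi_U$, each test function is a bounded-degree polynomial in $h$ times a function with polynomially bounded derivative. Its expectation therefore changes by at most $n^{C-C'A}$.

Such errors preserve the hypotheses of Proposition S.9. Since $\Sigma\succeq n^{-C}I$ and $\Lambda\ge n^{-C}$, they add only inverse-polynomial errors to the contraction in Proposition S.12.

For $\Psi_U$, condition 3 ensures that the computed signs are correct. The computed indicator therefore lies between two true indicators whose thresholds differ by a factor of two. Section S.7 is unaffected by this change.

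Thus accuracy $n^{-A}$ in one layer requires accuracy $n^{-C'A}$ in the earlier ones. Take the final $A$ to be a constant multiple of $\lceil\log(n/\varepsilon)/\log n\rceil$, which is bounded because $\varepsilon$ is noticeable. The total cost is $(n/\varepsilon)^{C_L}$.

**Signs and weights.** We now know $U_j=\sigma_j\tilde Z_j$ for every neuron, with unknown signs $\sigma_j$. Linear regression on the features for layer $L+1$ recovers the coefficients of $f$, by Lemma S.7(b).

Let $Y$ be a recovered function in layer $\ell+1$, or $f$ if $\ell=L$. Summing over the neurons of layer $\ell$,
$$Y=\sum_ju_j\phi(\tilde Z_j)=\tfrac12\sum_ju_j|U_j|+\tfrac12\sum_j\sigma_ju_jU_j,\qquad|u_j|\ge cn^{-3}.$$
The top feature block of $Y$ gives the $u_j$. Lemmas S.7(a) and S.1(a) give
$$\operatorname{Cov}(Z^{(\ell)})=W^{(\ell)}\operatorname{Cov}(X^{(\ell-1)})W^{(\ell)\top}\succeq n^{-C}I.$$
So regressing the remainder of $Y$ on the $U_j$ gives the $\sigma_ju_j$, and hence every sign $\sigma_j$.

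Once all signs are corrected, the coefficients $u$ are the rows of the weight matrices, and the rows of the first matrix are the coefficients of $x$. This proves the theorem, with $Q_\ell$ a permutation matrix times $\operatorname{diag}\big((\operatorname{Var}Z^{(\ell)}_j)^{-1/2}\big)$. ∎

*Proof of Corollary 5.2.* Apply Theorem 5.1 with accuracy $\varepsilon/(Cn)$. The rescaled true matrices compute $f$ and have bounded operator norms. Replacing them by their estimates one at a time gives $|\hat f(x)-f(x)|\le\varepsilon|x|/n$ for every $x$. ∎

## References

- Allen-Zhu, Li, Song (2019). A convergence theory for deep learning via over-parameterization. ICML.
- Arora, Bhaskara, Ge, Ma (2014). Provable bounds for learning some deep representations. ICML.
- Arora, Du, Hu, Li, Salakhutdinov, Wang (2019). On exact computation with an infinitely wide neural net. NeurIPS.
- Awasthi, Tang, Vijayaraghavan (2021). Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.
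- Bakshi, Jayaram, Woodruff (2019). Learning two layer rectified neural networks in polynomial time. arXiv:1811.01885.
- Carlini, Jagielski, Mironov (2020). Cryptanalytic extraction of neural network models. CRYPTO.
- Chen, Gollakota, Klivans, Meka (2022). Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS.
- Chen, Klivans, Meka (2021). Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512.
- Daniely, Frostig, Singer (2016). Toward deeper understanding of neural networks. NeurIPS.
- Daniely, Srebro, Vardi (2023a). Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
- Daniely, Srebro, Vardi (2023b). Most neural networks are almost learnable. arXiv:2305.16508.
- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. Annals of Statistics.
- Diakonikolas, Diakonikolas, Wang, Zarifis (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
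- Ge, Ma (2015). Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. APPROX/RANDOM.
- Hall, Li (1993). On almost linearity of low dimensional projections from high dimensional data. Annals of Statistics.
- Janzamin, Sedghi, Anandkumar (2015). Beating the perils of non-convexity. arXiv:1506.08473.
- Li, Liu (2022). Clustering mixtures with almost optimal separation in polynomial time. STOC.
- Ma, Shi, Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. FOCS.
- Rolnick, Kording (2020). Reverse-engineering deep ReLU networks. ICML.
- Schramm, Steurer (2017). Fast and robust tensor decomposition with applications to dictionary learning. COLT.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics.
- Wu, Lecomte, Winer, Robinson, Hilton, Christiano (2026). Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179.
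- Zheng (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
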